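\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\sub}{\mathcal{P}_{\mathrm{sub}}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Leb}{\mathrm{Leb}}

\title[Rates for MFC with stopping]{Rates of convergence for mean field control with stopping, without monotonicity of the penalty}
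\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner steers $N$ Brownian particles on $\T^d$ and may remove them, at a price which depends on the empirical measure of the particles still present. Cardaliaguet, Jackson and Souganidis proved that the value converges, without a rate, when this price is smooth and non-increasing in the measure. We remove both conditions and quantify the convergence. For Lipschitz data and a uniformly convex Lagrangian with bounded Hessian in the control, the error is at most of order $N^{-4/7}$ for $d=1$, $N^{-1/2}\log N$ for $d=2$, and $N^{-1/d}$ for $d\ge3$. In this class of data the rates are optimal for every $d\ne2$. For $d=2$ a factor $\sqrt{\log N}$ remains undecided.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The model of mean field control with stopping was introduced in \cite{CJS}, where the particle values are shown to converge by compactness and a comparison principle. That argument gives no rate, and it needs the removal penalty to be monotone in the measure. We show that monotonicity is not needed for the convergence, and we find the optimal rate in all dimensions other than two.

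\subsection*{Statement of the problem}
Let $\sub$ be the set of sub-probability measures on $\T^d$. The data are a running cost $L:\T^d\times\R^d\times\sub\to\R$, a penalty $\Psi:\T^d\times\sub\to\R$ and a terminal cost $G:\sub\to\R$. For $1\le K\le N$, $t_0\in[0,T]$ and $\bx\in(\T^d)^K$, set
\begin{equation}\label{eq.V}
V^{N,K}(t_0,\bx)=\inf\E\Big[\frac1N\sum_{i=1}^K\Big(\int_{t_0}^{\tau^i\wedge T}L(X^i_t,\alpha^i_t,m_t)dt+\Psi(X^i_{\tau^i},m_{\tau^i-})1_{\tau^i\le T}\Big)+G(m_T)\Big],
\end{equation}
where
\[
dX^i_t=\alpha^i_tdt+\sqrt2\,dW^i_t,\quad X^i_{t_0}=x^i,\qquad m_t=\frac1N\sum_{i=1}^K\delta_{X^i_t}1_{t<\tau^i},\quad m_{t-}=\frac1N\sum_{i=1}^K\delta_{X^i_t}1_{t\le\tau^i}.
\]
The $W^i$ are independent Brownian motions. The infimum runs over square-integrable progressive drifts $\alpha^i$ and $[t_0,T]\cup\{\infty\}$-valued stopping times $\tau^i$ of their joint filtration. We write $m^{N,K}_{\bx}=\frac1N\sum_{i=1}^K\delta_{x^i}$.

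\subsection*{The mean field problem}
A triple $(m,\alpha,\mu)$ is admissible from $(t_0,\nu)\in[0,T]\times\sub$ if $m$ is a c\`adl\`ag path in $\sub$, $\alpha\in L^2(dm_t\,dt)$, $\mu$ is a non-negative measure on $[t_0,T]\times\T^d$, and
\[
\partial_tm-\Delta m+\operatorname{div}(m\alpha)=-\mu\ \text{ on }[t_0,T]\times\T^d,\qquad m_{t_0-}=\nu,
\]
weakly. The limit value is the infimum over such triples,
\begin{equation}\label{eq.U}
U(t_0,\nu)=\inf\Big\{\int_{t_0}^T\!\!\int_{\T^d} L(x,\alpha,m_t)\,dm_t\,dt+\int_{[t_0,T]\times\T^d}\Psi(x,m_{t-})\,d\mu+G(m_T)\Big\}.
\end{equation}
Both definitions are those of \cite{CJS}.

\subsection*{The main results}
Our only assumption is \eqref{A} below. It asks that $L$ be uniformly convex in the control, with bounded Hessian, and that $L,\Psi,G$ be Lipschitz in the position and the measure. Set
\[
r_N=\begin{cases}N^{-4/7}&d=1,\\ N^{-1/2}\log(1+N)&d=2,\\ N^{-1/d}&d\ge3.\end{cases}
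\]
Let $r'_N=r_N$ if $d\ne2$, and $r'_N=N^{-1/2}\sqrt{\log(1+N)}$ if $d=2$.

\begin{theorem}\label{thm.main}
Assume \eqref{A}. There is a constant $C$, depending only on $d$, $T$ and the constant in \eqref{A}, such that for all $1\le K\le N$ and $(t,\bx)\in[0,T]\times(\T^d)^K$,
\[
-C\frac KN\,r_K\le V^{N,K}(t,\bx)-U(t,m^{N,K}_{\bx})\le C\frac KN\,r'_K .
\]
In particular, $\displaystyle\max_{K\le N}\sup_{t,\bx}|V^{N,K}(t,\bx)-U(t,m^{N,K}_{\bx})|\le Cr_N$.
\end{theorem}

Theorem 1.3 of \cite{CJS} states that the last quantity tends to zero. It assumes in addition that $m\mapsto\Psi(x,m)$ is non-increasing, that $\Psi$ is $C^2$ in $x$, and that $\Psi$ and the Hamiltonian are differentiable in $m$. Without monotonicity, the equicontinuity used there is false. For example, take $L=|a|^2/2$, $\Psi(x,m)=m(\T^d)$ and $G(m)=2m(\T^d)$, and let $\nu$ have mass one. Then $U(T,\nu)=1$, whereas removing the mass gradually gives $U(t,\nu)\le1/2$ for all $t<T$. Our proof uses no regularity of $U$ and no equation on $\sub$.

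For the lower bound, we freeze a realization of the empirical measure and penalize the distance to it. A minimax theorem turns the penalized problem into a family of one-particle control and stopping problems. The error is then the supremum over this family of a martingale minus a non-negative term, which measures how far the particles are from optimal behavior. We bound the supremum by chaining. The difficulty is that moving an obstacle by $\eps$ gives, a priori, a martingale increment of size $\sqrt\eps$ and not $\eps$. The excess is controlled by the non-negative term (Lemma \ref{lem.incr}), and this recovers the full rate.

For the upper bound, independent particles suffice if $d\ge2$. If $d=1$ their fluctuations are too large. We reweight the law of their entire trajectories, removal times included, and estimate the cost with a small ball inequality in Hilbert space (Lemma \ref{lem.ball}).

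\begin{theorem}\label{thm.sharp}
For every $d\geq1$ and $T>0$ there are data satisfying \eqref{A}, a constant $c>0$ and points $\bx_N\in(\T^d)^N$ such that, for all large $N$,
\[
V^{N,N}(0,\bx_N)-U(0,m^{N,N}_{\bx_N})\ge\begin{cases}cN^{-4/7}&d=1,\\ cN^{-1/d}&d\ge2.\end{cases}
\]
For $d\ge2$ these data also satisfy the assumptions of \cite{CJS}.
\end{theorem}

A large constant penalty rules out removal, which gives the following.

\begin{corollary}\label{cor}
Let $L$ and $G$ satisfy \eqref{A}. The bounds of Theorem \ref{thm.main} with $K=N$ also hold when removal is forbidden, that is, when $\tau^i=\infty$ in \eqref{eq.V} and $\mu=0$ in \eqref{eq.U}.
\end{corollary}

\subsection*{Related literature}
Besides \cite{CJS}, the closest work is that of Munoz \cite{Mu}, which concerns the problem without stopping and follows the algebraic rates of \cite{CDJS,DDJ}. For running costs $L(x,a)+F(m)$, with $F$ and $G$ Lipschitz, he proves the optimal rate $r'_N$ when $d\ge2$. When $d=1$ he identifies the exponent $4/7$, proves the bound $N^{-4/7}\log^{1/7}(1+N)$, and conjectures that the logarithm can be removed \cite[Theorem 2.4]{Mu}. Corollary \ref{cor} proves this conjecture, and it allows non-separated Lagrangians. When $d=2$, his lower bound and the proof of Corollary \ref{cor} show that the optimal rate with stopping lies between $r'_N$ and $r_N$. We do not close this gap.

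The lower bound for the particle value in \cite{Mu} comes from a Fokker--Planck flow which is repeatedly recoupled to the particles. Our duality argument is different. The idea of drawing cooperating particles from a Gibbs law when $d=1$ is due to \cite{Mu}, where the law is on positions and is carried along by quantile maps. The examples for Theorem \ref{thm.sharp} are adapted from \cite{DDJ,Mu}.

Qualitative limit theorems are known for mean field control with absorption \cite{CJSa} and for mean field optimal stopping without control of the drift \cite{TTZ,He}. For rates in path-dependent control without stopping, see \cite{LT}.

Several of our tools have precedents elsewhere. The computation in Lemma \ref{lem.incr} is the one behind the stability estimates for reflected BSDEs \cite{EKPPQ}. Chaining with a negative offset is used in statistics \cite{RS}. The sequential tilting in Lemma \ref{lem.ball} is in the spirit of the self-balancing walk \cite{ALS,DM}, and the link between entropy and the energy of a drift goes back to F\"ollmer \cite{Fo}.

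\subsection*{Organization of the paper}
Section \ref{sec.prelim} contains the assumptions and the classical facts that we use. In Section \ref{sec.staged} we reduce both problems to finitely many rounds of removal. The upper and lower bounds of Theorem \ref{thm.main} are proved in Sections \ref{sec.upper} and \ref{sec.lower}. Theorem \ref{thm.sharp} and Corollary \ref{cor} are proved in Section \ref{sec.sharp}. The Appendix contains the covering estimates needed for the chaining.

\section{Notation, preliminaries, and assumptions}\label{sec.prelim}

\subsection*{Notation}
We write $\langle\phi,\nu\rangle=\int\phi\,d\nu$ and $\|\phi\|_{1,\infty}=\|\phi\|_\infty+\|D\phi\|_\infty$, and we set
\[
\|\nu\|_*=\sup_{\|\phi\|_{1,\infty}\le1}\langle\phi,\nu\rangle,\qquad \bd(m,m')=\|m-m'\|_* .
\]
Note that $\|\cdot\|_*\le\|\cdot\|_{H^{-1}}$ and $\bd\le2$. The heat semigroup is $P_t=e^{t\Delta}$. For a continuous martingale $M$ we write $[M]=(N\langle M\rangle_T)^{1/2}$. This random quantity satisfies the triangle inequality.

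\subsection*{Standing assumptions}
There is $C_0\ge1$ such that, for all values of the arguments,
\begin{equation}\label{A}
\begin{cases}
L(x,\cdot,m)\in C^2\ \text{ and }\ C_0^{-1}I\le D_{aa}L\le C_0I,\\
|L(x,0,m)|,\ |D_aL(x,0,m)|,\ |\Psi(x,m)|,\ |G(m)|\le C_0,\\
|L(x,a,m)-L(x',a,m')|\le C_0(1+|a|)(|x-x'|+\bd(m,m')),\\
|\Psi(x,m)-\Psi(x',m')|\le C_0(|x-x'|+\bd(m,m')),\quad |G(m)-G(m')|\le C_0\bd(m,m').
\end{cases}
\end{equation}
The standing assumptions of \cite{CJS} imply \eqref{A}, by Legendre duality. Constants $C,c>0$ depend only on $d$, $C_0$ and an upper bound for $T$.

Let $H(x,p,m)=\sup_a\{-a\cdot p-L(x,a,m)\}$. The maximizer $-D_pH$ is bounded by $C(1+|p|)$, so $H$ is Lipschitz in $(x,m)$ with constant $C(1+|p|)$. Testing the supremum at $a-(p+D_aL)/C_0$ gives
\begin{equation}\label{eq.gap}
L(x,a,m)+a\cdot p+H(x,p,m)\ge\frac1{2C_0}|p+D_aL(x,a,m)|^2 .
\end{equation}
Difference quotients in $a$ with step $\bd(m,m')^{1/2}$ give
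\begin{equation}\label{eq.holder}
|D_aL(x,a,m)-D_aL(x,a,m')|^2\le C(1+|a|)^2\,\bd(m,m').
\end{equation}

\subsection*{Classical facts}
\begin{enumerate}
\item[(F1)] On a torus of any dimension, let $\mathsf H(x,p)$ be locally Lipschitz, and Lipschitz in $x$ with constant $c_1(1+|p|)$. For Lipschitz $g$, the problem $-\partial_tu-\Delta u+\mathsf H(x,Du)=0$, $u(s)=g$, has a unique continuous solution which is $C^{1,2}$ for $t<s$ and has bounded gradient \cite{LSU}. By the maximum principle, $1+\|Du(t)\|_\infty\le e^{c_1(s-t)}(1+\|Dg\|_\infty)$. Moreover, $dX=b(t,X)dt+\sqrt2dW$ has a strong solution for every bounded measurable $b$ \cite{Ve}.
\item[(F2)] If a weakly continuous curve of probability measures solves $\partial_t\nu-\Delta\nu+\operatorname{div}(\nu b)=0$ with $b\in L^2(d\nu_tdt)$, then $dX=b(t,X)dt+\sqrt2dW$ has a weak solution with marginals $\nu_t$. This is \cite[Theorem 2.5]{Tr}, after embedding $\T^d$ in a Euclidean space.
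\item[(F3)] Let a function on a product of convex sets $\mathcal X\times\mathcal Y$ be affine in each variable. If $\mathcal Y$ is compact and the function is continuous in the second variable, then $\inf_{\mathcal X}\max_{\mathcal Y}=\max_{\mathcal Y}\inf_{\mathcal X}$ \cite{Kn}.
\item[(F4)] If $M$ is a continuous martingale with $M_0=0$ and $\lambda,z>0$, then $M_T\le\frac\lambda2[M]^2+\frac z{\lambda N}$ with probability at least $1-e^{-z}$. This is Markov's inequality for the stochastic exponential of $\lambda NM$.
\end{enumerate}

\subsection*{A normalization}
Let $\kappa=K/N$. The data $L(x,a,\kappa m)$, $\Psi(x,\kappa m)$ and $\kappa^{-1}(G(\kappa m)-G(0))$ satisfy \eqref{A} with the same constant. Since mass cannot increase, their values $\wt V,\wt U$ satisfy
\[
V^{N,K}=G(0)+\kappa\wt V^{K,K},\qquad U(t,\kappa m)=G(0)+\kappa\wt U(t,m).
\]
It therefore suffices to treat $K=N$. The data do not depend on time, so we take $t_0=0$ and allow $T=0$. Both values are bounded, so we may assume that $N$ is large. We fix $\bx$ and write
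\[
m_{\bx}=m_{\bx}^{N,N},\qquad V=V^{N,N}(0,\bx),\qquad U=U(0,m_{\bx}).
\]

\section{Staged controls}\label{sec.staged}

When $\Psi$ is not monotone, several removals in quick succession may cost less than a single one. We therefore allow several rounds of removal at the same date.

A \emph{schedule} is a list $0=t_1\le\dots\le t_n\le t_{n+1}=T$, with $n=1$ if $T=0$. A \emph{staged control} $\pi$ consists of a schedule, a filtered probability space with independent $(\cF_t)_{t\geq0}$-Brownian motions $W^1,\dots,W^N$, square-integrable progressive drifts $\alpha^i$, and random stages $\sigma^i\in\{1,\dots,n+1\}$ such that $\{\sigma^i=j\}\in\cF_{t_j}$. The value $n+1$ means that the particle is never removed. With $X^i$ as before and $T^i=t_{\sigma^i}$, let
\[
m_t=\frac1N\sum_i\delta_{X^i_t}1_{t<T^i},\qquad m^j=\frac1N\sum_i\delta_{X^i_{t_j}}1_{\sigma^i\ge j},
\]
and
\[
J^N(\pi)=\E\Big[\frac1N\sum_i\Big(\int_0^{T^i}L(X^i_t,\alpha^i_t,m_t)dt+\Psi(X^i_{T^i},m^{\sigma^i})1_{\sigma^i\le n}\Big)+G(m^{n+1})\Big].
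\]
We define $J^\infty(\pi)$ by the same formula, with $m_t,m^j$ replaced by $\bar m_t=\E m_t$ and $\bar m^j=\E m^j$.

\begin{lemma}\label{lem.trunc}
There are a constant $R$ and a function $R(t)\le R$ such that replacing each $\alpha^i_t$ by $\alpha^i_t1_{|\alpha^i_t|\le R(t)}$, with the removals unchanged, does not increase $J^N$, $J^\infty$ or the cost in \eqref{eq.V}. They do not depend on $N$ or on the bound for $|\Psi|$.
\end{lemma}

\begin{proof}
Take $R(t)=R_0e^{\lambda(T-t)}$ with $R_0\ge4C_0^2$. Then $L(x,a,m)-L(x,0,m)\ge R(t)|a|/(4C_0)$ when $|a|>R(t)$. Let
\[
e^i_t=\int_0^{t\wedge T^i}|\alpha^i_s|1_{|\alpha^i_s|>R(s)}ds,\qquad e_t=\frac1N\sum_i\E e^i_t,
\]
with $T^i=\tau^i\wedge T$ in the case of \eqref{eq.V}. Until its removal, particle $i$ is displaced by at most $e^i_t$. We change the control argument of $L$ first, and then the positions and measures. Each of the three costs increases by at most
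\[
-\frac1{4C_0}\int_0^TR(t)\,de_t+C\int_0^TR(t)e_t\,dt+Ce_T\le\Big(-\frac1{4C_0}+\frac C\lambda+\frac C{R_0}\Big)\int_0^TR(t)\,de_t .
\]
This is non-positive for large $\lambda$ and $R_0$.
\end{proof}

\begin{lemma}\label{lem.adm}
Every staged control satisfies $V\le J^N(\pi)$ and $U\le J^\infty(\pi)$.
\end{lemma}

\begin{proof}
We may assume that $t_1<\dots<t_n$. Indeed, if $T>0$, choose $0=s_1<\dots<s_n\le T$ with $|s_j-t_j|\le\eta$. Use these dates, the filtration $\cF_{t+\eta}$, the Brownian motions $W^i_{t+\eta}-W^i_\eta$, and the same $\alpha^i,\sigma^i$. This is a staged control. As $\eta\to0$, its trajectories converge uniformly to the original ones, and both costs converge by dominated convergence.

Set $\tau^i=T^i$ if $\sigma^i\le n$, and $\tau^i=\infty$ otherwise. In the notation of \eqref{eq.V}, we then have $m^j=m_{t_j-}$ for $j\le n$ and $m^{n+1}=m_T$. Let $\mu=\E\frac1N\sum_i\delta_{(\tau^i,X^i_{\tau^i})}1_{\tau^i\le T}$, and let $\alpha(t,\cdot)$ be the density of $\E\frac1N\sum_i\alpha^i_t\delta_{X^i_t}1_{t<\tau^i}$ with respect to $\bar m_t$. By It\^o's formula $(\bar m,\alpha,\mu)$ is admissible. By Jensen's inequality its cost is at most $J^\infty(\pi)$.

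For the other inequality, define a value function for each set $I$ of surviving particles, by backward induction. Between dates use (F1) with the Hamiltonian $\frac1N\sum_{i\in I}H(x^i,Np^i,\frac1N\sum_{k\in I}\delta_{x^k})$. At each of $t_1,\dots,t_n$, minimize over the subset to be removed; this preserves Lipschitz continuity. By It\^o's formula the resulting initial value is at most $J^N(\pi)$, and it equals the cost of the associated feedback. By (F1) this feedback can be realized in the Brownian filtration, so its cost is at least $V$.
\end{proof}

\begin{lemma}\label{lem.indep}
There is a staged control with $|\alpha^i|\le R$ and $J^\infty(\pi)\le U+1/N$, defined on a product space in such a way that $(W^i,\alpha^i,\sigma^i)$ depends only on the $i$-th coordinate.
\end{lemma}

\begin{proof}
In this proof $(m,\alpha,\mu)$ is an admissible triple with cost at most $U+1/(2N)$. The equation holds on subintervals, and $m_{t-}-m_t=\mu(\{t\}\times\cdot)$; see \cite[Lemma 4.1]{CJS}, which does not involve the costs. Given $\eps\in(0,1)$, choose $0=s_0<\dots<s_k=T$ with $s_{l+1}-s_l\le\eps$ and $\mu((s_l,s_{l+1})\times\T^d)\le\eps$. On $[s_l,s_{l+1})$ set
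\[
\wt m_t=m_t+\int_{(s_l,t]\times\T^d}P_{t-s}\delta_y\,d\mu(s,y).
\]
This curve is continuous and solves the Fokker--Planck equation without sink, with drift $\vartheta\alpha$, where $\vartheta=dm_t/d\wt m_t\in[0,1]$. Also $\wt m_{s_{l+1}-}\ge m_{s_{l+1}-}\ge m_{s_{l+1}}$.

We construct one particle on the schedule whose first $n$ dates are $s_0,s_1,s_1,\dots,s_k,s_k$. It starts with law $m_{\bx}$ and survives the first stage with probability $dm_0/dm_{\bx}$, evaluated at its position. On each interval it follows the solution given by (F2) for the normalized curve $\wt m$, conditioned on its current position. At $s_{l+1}$ it survives the two stages with probabilities $dm_{s_{l+1}-}/d\wt m_{s_{l+1}-}$ and $dm_{s_{l+1}}/dm_{s_{l+1}-}$. Its law on the event of survival is $\wt m_t$.

We compare the costs, with constants that may depend on $\iint|\alpha|^2dm\,dt$. We have $\bd(\wt m_t,m_t)\le\eps$ and, by convexity,
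\[
\int L(x,\vartheta\alpha,\wt m_t)\,d\wt m_t\le\int L(x,\alpha,\wt m_t)\,dm_t+C_0\eps .
\]
Hence the running cost increases by $O(\eps)$. The terminal cost and the cost of $\mu$ at the dates $s_l$ are unchanged. Mass removed by $\mu$ at $(s,y)$, with $s_l<s<s_{l+1}$, now pays $P_{s_{l+1}-s}[\Psi(\cdot,\wt m_{s_{l+1}-})](y)$. This equals $\Psi(y,m_{s-})+O(\sqrt\eps)$, because $\wt m$ is $\frac12$-H\"older for $\bd$ on each interval. The total increase is below $1/(2N)$ for small $\eps$.

Finally, let particle $i$ be this particle conditioned to start at $x^i$. Take the $N$ particles independent, and apply Lemma \ref{lem.trunc}.
\end{proof}

For $T>0$ let $h=T/N^4$. The \emph{standard schedule} lists each of $0,h,2h,\dots,T$ exactly $N$ times among $t_1,\dots,t_n$, so that $\log n\le C\log N$. If $|\alpha^i|\le R$, Gaussian tail bounds give
\begin{equation}\label{eq.osc}
\PP(\omega_h>1/N)\le C/N,\qquad\text{where }\ \omega_h=\max_i\sup_{|t-s|\le h}|X^i_t-X^i_s| .
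\end{equation}
In particular $\E\omega_h\le C/N$.

\begin{lemma}\label{lem.round}
If $T>0$, there is a staged control on the standard schedule with $|\alpha^i|\le R$ and $J^N(\pi)\le V+C/N$.
\end{lemma}

\begin{proof}
Take a $1/N$-optimal control in \eqref{eq.V} with $|\alpha^i|\le R$. If $\tau^i$ is the $r$-th smallest of the distinct removal times in $((l-1)h,lh]$, set $\sigma^i=lN+r$. If $\tau^i=\infty$, set $\sigma^i=n+1$. This preserves the order of the removals and their ties. Each penalty therefore changes by at most $C\omega_h$, and the terminal cost is unchanged. The running cost changes only on the at most $N$ intervals which contain a removal, hence by at most $CNh$.
\end{proof}

\section{The upper bound for $V^{N,K}$}\label{sec.upper}

Let $\pi$ be the control of Lemma \ref{lem.indep}, and let $\PP$ be the underlying product measure. Put $p_j=\frac1N\sum_i\PP(\sigma^i=j)$ for $j\le n$, put $p_{n+1}=1$, and let
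\[
\mathcal E=\int_0^T\bd(m_t,\bar m_t)dt+\sum_{j=1}^{n+1}p_j\,\bd(m^j,\bar m^j).
\]
In this section bars always denote means under $\PP$. For another probability $\Q$, define $\mathcal E_\Q$ like $\mathcal E$, with $m$ replaced by its mean under $\Q$, and let $\Ent(\Q)$ be the entropy of $\Q$ relative to $\PP$. The variable
\[
\chi^i=\int_0^{T^i}L(X^i_t,\alpha^i_t,\bar m_t)dt+\Psi(X^i_{T^i},\bar m^{\sigma^i})1_{\sigma^i\le n}+\sqrt2\int_0^{T^i}D_aL(X^i_t,\alpha^i_t,\bar m_t)\cdot dW^i_t
\]
depends only on the $i$-th coordinate. Set $\ell(\Q)=\frac1N\sum_i(\E_\Q\chi^i-\E_\PP\chi^i)$.

\begin{lemma}\label{lem.tilt}
Suppose that $\log(d\Q/d\PP)$ changes by at most $2$ when any one coordinate is changed. Then
\begin{align}
V&\le U+\ell(\Q)+C\,\E_\Q\mathcal E+C(1+\Ent(\Q))/N,\label{eq.tilt1}\\
0&\le\ell(\Q)+C\,\mathcal E_\Q+C(1+\Ent(\Q))/N.\label{eq.tilt2}
\end{align}
\end{lemma}

\begin{proof}
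The density is bounded above and away from zero. By Girsanov's theorem there is a square-integrable $\beta=(\beta^1,\dots,\beta^N)$ such that $W-\int\beta\,dt$ is a $\Q$-Brownian motion. The stochastic exponential of $\int\beta\cdot dW$ has $\PP$-mean at most one, so the variational formula for the entropy gives
\[
\frac12\E_\Q\int_0^T|\beta|^2dt=\E_\Q\Big[\int_0^T\beta\cdot dW-\frac12\int_0^T|\beta|^2dt\Big]\le\Ent(\Q).
\]
Under $\Q$, the same $X^i,\sigma^i$ form a staged control $\pi_\Q$ with drifts $\alpha^i+\sqrt2\beta^i$. We have
\[
L(x,a+\sqrt2b,m)\le L(x,a,m)+\sqrt2D_aL(x,a,m)\cdot b+C_0|b|^2 .
\]
Hence the cost of $\pi_\Q$, with every measure argument frozen at $\bar m$, is at most $J^\infty(\pi)+\ell(\Q)+C\Ent(\Q)/N$.

We now restore the true measure arguments, using $(1+|\alpha^i+\sqrt2\beta^i|)\bd\le C\bd+C|\beta^i|^2$ in the running cost. For $J^\infty(\pi_\Q)$ this adds at most $C\mathcal E_\Q+C\Ent(\Q)/N$. Since $J^\infty(\pi_\Q)\ge U\ge J^\infty(\pi)-1/N$, we obtain \eqref{eq.tilt2}.

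For $J^N(\pi_\Q)$ the penalty needs an extra step. Under $\Q$, the conditional law of coordinate $i$ given the others has density at most $e^2$ with respect to its law under $\PP$. Deleting particle $i$ moves $m^j$ by at most $1/N$. Therefore
\[
\E_\Q\big[1_{\sigma^i=j}\,\bd(m^j,\bar m^j)\big]\le e^2\,\PP(\sigma^i=j)\big(\E_\Q\bd(m^j,\bar m^j)+2/N\big).
\]
Summing over $j$, averaging over $i$, and using $V\le J^N(\pi_\Q)$ gives \eqref{eq.tilt1}.
\end{proof}

\begin{lemma}\label{lem.ball}
Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors in a separable Hilbert space, with $|\zeta_i|\le1$. Let $S=\sum_i\zeta_i$ have covariance operator $\Gamma$. Then, for every $b\ge1$,
\[
-\log\E e^{-|S|}\le\frac b2+4\log\det\Big(I+\frac\Gamma{2b}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the covariance of $\zeta_i$. For $0\le i\le N$ set
\[
B_i=bI+\frac12\sum_{k>i}\Gamma_k,\qquad\Phi_i(z)=\max_{|g|\le1}\Big\{\langle g,z\rangle-\frac12\langle g,B_ig\rangle\Big\}.
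\]
Fix $i\ge1$ and $z$, and let $g$ be the maximizer. Strong concavity gives
\[
\Phi_i(z+y)\le\Phi_i(z)+\langle g,y\rangle+\tfrac12\langle y,B_i^{-1}y\rangle\quad\text{for all }y.
\]
The probability density $q=1-\frac12\langle g,\zeta_i\rangle$ takes values in $[\frac12,\frac32]$, and $\E[q\log q]\le\E(q-1)^2=\frac14\langle g,\Gamma_ig\rangle$. By Jensen's inequality,
\begin{align*}
-\log\E e^{-\Phi_i(z+\zeta_i)}&\le\E[q\,\Phi_i(z+\zeta_i)]+\E[q\log q]\\
&\le\Phi_i(z)-\tfrac14\langle g,\Gamma_ig\rangle+\tr(B_i^{-1}\Gamma_i)\le\Phi_{i-1}(z)+\tr(B_i^{-1}\Gamma_i).
\end{align*}
The eigenvalues $\lambda$ of $\frac12B_i^{-1/2}\Gamma_iB_i^{-1/2}$ lie in $[0,1]$, where $\lambda\le2\log(1+\lambda)$. Hence
\[
\tr(B_i^{-1}\Gamma_i)\le4\big(\log\det(B_{i-1}/b)-\log\det(B_i/b)\big).
\]
Iterate from $i=N$ down to $i=1$, and use $\Phi_N(z)\ge|z|-b/2$ and $\Phi_0(0)=0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm.main}]
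Suppose first that $d\ge2$. We use the smoothing argument of \cite{BL}. Let $\nu$ be $m_t-\bar m_t$ or $m^j-\bar m^j$. By independence, its Fourier coefficients have mean square at most $1/N$. Thus
\[
\E\|\nu\|_*\le C\sqrt s+\E\|P_s\nu\|_{H^{-1}}\le C\sqrt s+C\Big(\frac1N\sum_{\xi\in\mathbb Z^d}\frac{e^{-8\pi^2s|\xi|^2}}{1+|\xi|^2}\Big)^{1/2}.
\]
The choice $s=N^{-2/d}$ gives $\E\mathcal E\le Cr'_N$, and we apply \eqref{eq.tilt1} with $\Q=\PP$.

Now let $d=1$. Insert into $[0,T]$, in order, an interval of length $p_j$ at each $t_j$. We obtain an interval $[0,T']$ with $T'\le T+2$, on which the original time is a $1$-Lipschitz function $t(s)$. Let $a^i(s)=1_{\sigma^i\ge j}$ on the $j$-th inserted interval, and $a^i(s)=1_{t(s)<T^i}$ elsewhere. Up to finitely many points, $a^i$ is non-increasing. The functions $\xi^i(s)=a^i(s)\delta_{X^i_{t(s)}}$ are independent and bounded in $L^2(0,T';H^{-1}(\T))$. Put $\zeta_i=c(\xi^i-\E\xi^i)$, with $c$ such that $|\zeta_i|\le1$, and $S=\sum_i\zeta_i$. Then
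\begin{equation}\label{eq.ES}
\mathcal E\le C|S|/N,\qquad\mathcal E_\Q\le C|\E_\Q S|/N .
\end{equation}

Given an integer $k\geq1$, freeze $\xi^i$ on consecutive intervals of length $k^{-2}$ and discard its Fourier modes above $k$. The result lies in a fixed subspace of dimension at most $Ck^3$, and the mean square error is at most $C/k$. Indeed, $\|\delta_x-\delta_y\|^2_{H^{-1}}\le C|x-y|$, the function $a^i$ jumps at most once, and the Fourier tail of $\delta_x$ has squared norm at most $C/k$. The decreasing eigenvalues of the covariance of $S$ therefore satisfy $\sum_{l>Ck^3}\lambda_l\le CN/k$. Since also $\sum_l\lambda_l\le N$, we get $\lambda_l\le CNl^{-4/3}$. Lemma \ref{lem.ball} with $b=N^{3/7}$ now yields
\[
-\log\E e^{-|S|}\le N^{3/7}+4\int_0^\infty\log\big(1+CN^{4/7}y^{-4/3}\big)dy\le CN^{3/7}.
\]
Let $d\Q/d\PP=e^{-|S|}/\E e^{-|S|}$. Lemma \ref{lem.tilt} applies to $\Q$, and
\begin{equation}\label{eq.free}
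\Ent(\Q)+\E_\Q|S|=-\log\E e^{-|S|}\le CN^{3/7}.
\end{equation}

It remains to bound $\ell(\Q)$. We do this by perturbing $\PP$ in the opposite direction. The marginal densities $q_i$ of $\Q$ lie in $[e^{-2},e^2]$. Let $\Q'$ be the product measure with marginal densities $1-(q_i-1)/16\in[\frac12,\frac32]$. Then $\ell(\Q')=-\ell(\Q)/16$ and $\E_{\Q'}S=-\E_\Q S/16$. By superadditivity of the entropy relative to a product measure,
\[
\Ent(\Q')\le\sum_i\E(q_i-1)^2\le C\sum_i\E[q_i\log q_i]\le C\Ent(\Q).
\]
Applying \eqref{eq.tilt2} to $\Q'$, with \eqref{eq.ES} and \eqref{eq.free}, gives $\ell(\Q)\le CN^{-4/7}$. Then \eqref{eq.tilt1} gives $V\le U+CN^{-4/7}$.
\end{proof}

\section{The lower bound for $V^{N,K}$}\label{sec.lower}

If $T=0$, every choice in \eqref{eq.V} is admissible in \eqref{eq.U}, so $U\le V$. We assume that $T>0$ and use the standard schedule.

\subsection*{A family of one-particle problems}
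For a constant $\Lambda\ge1$ fixed in the next lemma, let
\[
\FF=\Big\{f=(f_1,\dots,f_{n+1}):\ \sum_j\|f_j\|_{1,\infty}\le\Lambda\Big\}.
\]
This set is convex, and compact for uniform convergence. Let $\theta=(\rho,f)$, with $\rho=(\rho^1,\dots,\rho^{n+1})\in\sub^{n+1}$ and $f\in\FF$. Write $\rho_t=\rho^j$ for $t\in(t_{j-1},t_j)$, and $\Psi_j=\Psi(\cdot,\rho^j)$.

We define $u=u^\theta$ backwards, starting from $u_{n+1}=f_{n+1}$. On $(t_j,t_{j+1})$ it solves
\[
-\partial_tu-\Delta u+H(x,Du,\rho_t)=0
\]
with terminal value $u_{j+1}$. Let $u_j^+$ be its limit at $t_j$, with $u_j^+=u_{j+1}$ if $t_j=t_{j+1}$, and set
\[
u_j=f_j+\min\{\Psi_j,u_j^+\}.
\]
Taking a minimum does not increase the larger of two Lipschitz constants, or of two sup norms. Hence (F1) bounds $u$ and $Du$ by a constant which depends on $\Lambda$ but not on $\theta$ or $N$.

For any staged control on the standard schedule, let
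\[
c^i(\theta)=\int_0^{T^i}L(X^i_t,\alpha^i_t,\rho_t)dt+\Psi_{\sigma^i}(X^i_{T^i})1_{\sigma^i\le n}+\sum_{j\le\sigma^i}f_j(X^i_{t_j}).
\]
For deterministic $\theta$, It\^o's formula gives
\begin{equation}\label{eq.ito}
c^i(\theta)=u_1(x^i)+M^i_T+A^i_T,\qquad M^i_t=\sqrt2\int_0^{t\wedge T^i}Du(s,X^i_s)\cdot dW^i_s,
\end{equation}
where $A^i$ is the non-negative, non-decreasing process
\begin{equation}\label{eq.A}
\begin{split}
A^i_t={}&\int_0^{t\wedge T^i}\big(L(X^i_s,\alpha^i_s,\rho_s)+\alpha^i_s\cdot Du+H(X^i_s,Du,\rho_s)\big)ds\\
&+\sum_{j\le n:\ t_j\le t}\big((u_j^+-\Psi_j)_+1_{j<\sigma^i}+(\Psi_j-u_j^+)_+1_{j=\sigma^i}\big)(X^i_{t_j}).
\end{split}
\end{equation}
The feedback $-D_pH(x,Du,\rho_t)$, with removal at the first stage where $\Psi_j\le u_j^+$, makes $A^i$ vanish. Thus the minimum of $\frac1N\sum_i\E c^i(\theta)$ over staged controls is $\langle u_1,m_{\bx}\rangle$.

\begin{lemma}\label{lem.dual}
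There is a choice of the constant $\Lambda$ such that, for every $\rho\in\sub^{n+1}$,
\[
U\le G(\rho^{n+1})+\max_{f\in\FF}\Big\{\langle u_1^{(\rho,f)},m_{\bx}\rangle-\sum_j\langle f_j,\rho^j\rangle\Big\}+\frac CN .
\]
\end{lemma}

\begin{proof}
For a staged control put $\bar c=\frac1N\sum_i\E c^i(\rho,0)$ and $e=\max_j\bd(\bar m^j,\rho^j)$. The attainable tuples $(\bar c,\bar m^1,\dots,\bar m^{n+1})$ form a convex set, since we may choose between two controls by tossing a coin at time $0$. Apply (F3) to $\bar c+\sum_j\langle f_j,\bar m^j-\rho^j\rangle$. It shows that the maximum in the statement equals $\inf(\bar c+\Lambda e)$.

Take a control $\pi'$ which is $1/N$-optimal for this infimum. In the rest of the proof $C$ does not depend on $\Lambda$. The zero drift shows that the infimum is at most $C+2\Lambda$. By coercivity, $\frac1N\sum_i\E\int_0^{T^i}|\alpha^i|^2dt\le C\Lambda$. It follows that $\bd(\bar m_t,\rho_t)\le e+C\sqrt{\Lambda h}$ for a.e.\ $t$. By Lemma \ref{lem.adm} and \eqref{A},
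\[
U\le J^\infty(\pi')\le\bar c+G(\rho^{n+1})+C\sqrt\Lambda\,e+C\Lambda\sqrt h .
\]
Choose $\Lambda$ so that $C\sqrt\Lambda\le\Lambda$.
\end{proof}

From now on $\Lambda$ is fixed and $\pi$ is the control of Lemma \ref{lem.round}. Define, pathwise,
\[
\cD(\theta)=\frac1N\sum_i\big(u_1^\theta(x^i)-c^i(\theta)\big).
\]
It is bounded by $C$, and continuous in $\theta$ by the maximum principle. For each $\omega$, apply Lemma \ref{lem.dual} with $\rho=\mathbf m(\omega):=(m^j(\omega))_j$. For this choice, $\sum_j\langle f_j,\rho^j\rangle=\frac1N\sum_i\sum_{j\le\sigma^i}f_j(X^i_{t_j})$ and $\bd(\rho_t,m_t)\le\omega_h$. Taking expectations, we find
\begin{equation}\label{eq.reduce}
U\le V+\frac CN+\E\max_{f\in\FF}\cD(\mathbf m,f).
\end{equation}

\subsection*{Dependence on the parameter}
We first separate the part of $\cD$ which is linear in $f$. Let $E_s=\frac1N\sum_i\alpha^i_s\delta_{X^i_s}1_{s<T^i}$, and define signed measures $Z^j$ by
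\begin{equation}\label{eq.mild}
\begin{gathered}
m^j=P_{t_j}m_{\bx}+\mathsf B(t_j)-\mathsf K^j+Z^j,\\
\mathsf B(t)=-\int_0^tP_{t-s}\operatorname{div}E_s\,ds,\qquad\mathsf K^j=\frac1N\sum_{i:\,\sigma^i<j}P_{t_j-T^i}\delta_{X^i_{T^i}} .
\end{gathered}
\end{equation}
All these measures have total variation at most $C$. By It\^o's formula,
\begin{equation}\label{eq.Z}
\langle\phi,Z^j\rangle=\frac{\sqrt2}N\sum_i\int_0^{t_j\wedge T^i}DP_{t_j-s}\phi(X^i_s)\cdot dW^i_s .
\end{equation}
For $f\in\FF$ set
\[
Z(f)=\sum_j\langle f_j,Z^j\rangle,\qquad w(t)=\sum_{l:\,t_l>t}P_{t_l-t}f_l,\qquad w_j=\sum_{l\ge j}P_{t_l-t_j}f_l,\qquad w_j^+=w_j-f_j .
\]
Let $v=u-w$, and similarly $v_j$ and $v_j^+$. Define $\wt M^i$ like $M^i$, with $v$ in place of $u$. We write $M(\theta)$, $\wt M(\theta)$ and $A(\theta)$ for the averages over $i$ of $M^i_T$, $\wt M^i_T$ and $A^i_T$. Inside $[\,\cdot\,]$ we identify a martingale with its terminal value. By \eqref{eq.ito} and \eqref{eq.Z}, for each deterministic $\theta$, almost surely,
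\begin{equation}\label{eq.split}
M(\theta)=\wt M(\theta)+Z(f),\qquad\cD(\theta)+Z(f)=-\wt M(\theta)-A(\theta).
\end{equation}

Let $q=2$ if $d=1$, and $q=1$ if $d\ge2$. We use the distances
\begin{align*}
\varrho(f,f')&=\max_j\|w_j-w'_j\|_\infty+\|Dw-Dw'\|_{L^q(0,T;L^\infty)},\\
\varrho(\theta,\theta')&=\max_j\bd(\rho^j,\rho'^j)+\varrho(f,f').
\end{align*}

\begin{lemma}\label{lem.stab}
Let $Y^i_t(\theta)=v_1(x^i)+\wt M^i_t+A^i_t$ and $Y^i_{0-}(\theta)=v_1(x^i)$. Then, almost surely,
\[
|Y^i_t(\theta)-Y^i_t(\theta')|\le C\varrho(\theta,\theta')\quad\text{for all }t\in\{0-\}\cup[0,T].
\]
Moreover, for every $\omega$, the map $\theta\mapsto\cD(\theta)+Z(f)$ is $C$-Lipschitz for $\varrho$.
\end{lemma}

\begin{proof}
We have $v_{n+1}=0$ and $v_j=\min\{\Psi_j-w_j^+,v_j^+\}$. Between dates,
\[
-\partial_tv-\Delta v+H(x,Dv+Dw,\rho_t)=0 .
\]
Since $Du$ and $Du'$ are bounded, the maximum principle shows that $\|v-v'\|_\infty$ grows, backwards in time, at a rate at most $C(\|Dw(t)-Dw'(t)\|_\infty+\bd(\rho_t,\rho'_t))$. At a stage,
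\[
\|v_j-v_j'\|_\infty\le\max\{C\varrho(\theta,\theta'),\|v_j^+-v_j'^+\|_\infty\},
\]
so the errors from the stages do not add up. Thus $|v-v'|\le C\varrho(\theta,\theta')$ at all times and stages. By It\^o's formula,
\[
Y^i_t=\int_0^{t\wedge T^i}\big(L(X^i_s,\alpha^i_s,\rho_s)+\alpha^i_s\cdot Dw\big)ds+v(t+,X^i_t)1_{t<T^i}+(\Psi_{\sigma^i}-w^+_{\sigma^i})(X^i_{T^i})1_{t\ge T^i,\,\sigma^i\le n}.
\]
As $|\alpha^i|\le R$, the right side is $C$-Lipschitz in $\theta$ for every $\omega$. With this version of $Y^i$, pairing \eqref{eq.mild} with $f_j$ and summing gives the pathwise identity $\cD(\theta)+Z(f)=\frac1N\sum_i(Y^i_{0-}-Y^i_T)$.
\end{proof}

\begin{lemma}\label{lem.incr}
Let $\theta,\theta'$ be deterministic with $\varrho(\theta,\theta')\le\eps$, and let $0<z\le N$. With probability at least $1-3e^{-z}$,
\begin{align*}
[\wt M(\theta)-\wt M(\theta')]^2&\le C\eps\,\big(\eps+A(\theta)+A(\theta')\big),\\
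|\wt M(\theta)-\wt M(\theta')|&\le C\sqrt{z/N}\,\big(\eps+A(\theta)+A(\theta')\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $y^i=Y^i(\theta)-Y^i(\theta')$, so that $|y^i|\le\eta:=C\eps$. Let $\mathsf M^i=\wt M^i(\theta)-\wt M^i(\theta')$ have average $\mathsf M$, and let $a=A(\theta)+A(\theta')$. The process $y^i-\mathsf M^i$ has total variation at most $A^i_T(\theta)+A^i_T(\theta')$. Apply It\^o's formula to $(y^i)^2$, drop the initial value and the squared jumps, and average over $i$. This gives
\[
[\mathsf M]^2\le\eta^2+2\eta a+\mathsf N_T,\qquad\mathsf N=-\frac2N\sum_i\int y^i_{-}\,d\mathsf M^i .
\]
The $\mathsf M^i$ are orthogonal, so $[\mathsf N]^2\le4\eta^2[\mathsf M]^2$. By (F4) with $\lambda=1/(4\eta^2)$, we have $\mathsf N_T\le\frac12[\mathsf M]^2+4\eta^2$ outside an event of probability $e^{-z}$. Then $[\mathsf M]^2\le10\eta^2+4\eta a$. The second bound follows from (F4) applied to $\pm\mathsf M$ with $\lambda=\eta^{-1}\sqrt{z/N}$.
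\end{proof}

\subsection*{The chaining argument}
The following estimate is proved in the Appendix.

\begin{proposition}\label{prop.cover}
Let $p=\max\{d,3/2\}$ and $z(\eps)=C(\eps^{-p}+\eps^{-5/4}\log N)$, with $C\ge2$ large enough.
\begin{enumerate}
\item[(i)] For $0<\eps\le1$, the set $\FF$ is covered by $e^{z(\eps)}$ sets of $\varrho$-diameter at most $C\eps$.
\item[(ii)] There is an event $\Omega_0\subset\{\omega_h\le1/N\}$ with $\PP(\Omega_0)\ge1-C/N$ such that, for $r_N\le\eps\le1$, the set $\mathsf R=\{\mathbf m(\omega):\omega\in\Omega_0\}$ is covered by $e^{z(\eps)}$ sets of diameter at most $C\eps$ for $\max_j\bd$.
\item[(iii)] If $d\ge2$, then $\max_j\|Z^j\|_*\le Cr_N$ on $\Omega_0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm.main}]
We show that the expectation in \eqref{eq.reduce} is at most $Cr_N$.

\smallskip
\emph{Step 1: the scales.} Let $\eps_0=N^{-2/7}$ if $d=1$, and $\eps_0=1$ if $d\ge2$. Put $\eps_l=2^{-l}\eps_0$, and define $l_*$ by $br_N\le\eps_{l_*}<2br_N$, where $b\ge1$ is a constant chosen in Step 2. Set $z_l=5z(\eps_l)$ and $\gamma_l=\sqrt{z_l/N}$. Summing geometric series, we find
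\begin{equation}\label{eq.sums}
\sum_{l\le l_*}\gamma_l\le Cb^{-p/2}+o(1)\ \text{ as }N\to\infty,\qquad\sum_{l\le l_*}\gamma_l\eps_l\le Cr_N .
\end{equation}
The main term of the second sum is $N^{-1/2}\sum_l\eps_l^{1-p/2}$. It is governed by $\eps_0$ if $d=1$ and by $\eps_{l_*}$ if $d\ge3$, and it has $O(\log N)$ equal terms if $d=2$.

Choose deterministic sets $\Theta_l\subset\mathsf R\times\FF$, with at most $e^{2z(\eps_l)}$ elements, such that each point of $\mathsf R\times\FF$ is within $C\eps_l$ of $\Theta_l$. For $1\le l\le l_*$, apply Lemma \ref{lem.incr} with $z=z_l$ to all pairs in $\Theta_l\times\Theta_{l-1}$ at distance at most $3C\eps_l$. This is allowed for large $b$ and $N$, because $z_l\le N$ by \eqref{eq.sums}. Let $\Omega_1$ be the event on which all the resulting inequalities hold, and \eqref{eq.split} holds at all points of the nets. A union bound gives $\PP(\Omega_1)\ge1-C/N$.

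\smallskip
\emph{Step 2: absorbing the increments.} Fix $\omega\in\Omega_0\cap\Omega_1$ and $f\in\FF$, and let $\theta=(\mathbf m(\omega),f)$. Pick $\theta_l=(\rho_{(l)},f_{(l)})\in\Theta_l$ within $C\eps_l$ of $\theta$. Write $A_l=A(\theta_l)$, $\wt M_l=\wt M(\theta_l)$ and $A_*=A_{l_*}$. By Lemmas \ref{lem.stab} and \ref{lem.incr} and by \eqref{eq.split}, there is $C_1\ge1$, independent of $b$, such that
\[
|\wt M_l+A_l-\wt M_{l-1}-A_{l-1}|\le C_1\eps_l,\qquad|\wt M_l-\wt M_{l-1}|\le C_1\gamma_l(\eps_l+A_l+A_{l-1}).
\]
Fix $b$ so that $C_1\sum_l\gamma_l\le1/(4e^2)$ for large $N$. The two inequalities give $A_{l-1}\le(1+4C_1\gamma_l)A_l+4C_1\eps_l$. Hence
\begin{equation}\label{eq.Al}
A_l\le e^2(A_*+4C_1\eps_l),\qquad0\le l\le l_* .
\end{equation}
Substituting this bound and summing, we get $|\wt M_{l_*}-\wt M_0|\le Cr_N+\frac12A_*$. By Lemma \ref{lem.stab} and \eqref{eq.split},
\begin{equation}\label{eq.chain}
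\cD(\theta)\le-Z(f)-\wt M_{l_*}-A_*+Cr_N\le\Xi+Cr_N-M(\theta_0)-\tfrac12A_*,
\end{equation}
where $\Xi=\sup\{|Z(f')-Z(f'')|:f',f''\in\FF,\ \varrho(f',f'')\le C\eps_0\}$.

\smallskip
\emph{Step 3: the case $d\ge2$.} On $\Omega_0$ we have $\Xi\le Cr_N$, by Proposition \ref{prop.cover}(iii). Since $Du$ is bounded, each $M(\theta')$ is sub-Gaussian with variance parameter $C/N$. Therefore
\[
\E\max_{\theta'\in\Theta_0}|M(\theta')|\le C\sqrt{z_0/N}\le Cr_N .
\]
As $\cD$ is bounded, the complement of $\Omega_0\cap\Omega_1$ contributes at most $C/N$. This finishes the proof for $d\ge2$.

\smallskip
\emph{Step 4: the case $d=1$.} Here $q=2$, so $[Z(f')-Z(f'')]\le\sqrt2\varrho(f',f'')$. Thus $\sqrt NZ$ has sub-Gaussian increments for $\varrho$. Dudley's bound on the modulus of continuity \cite[Corollary 2.2.8]{VW} and Proposition \ref{prop.cover}(i) give
\[
\E\Xi\le\frac C{\sqrt N}\int_0^{C\eps_0}\sqrt{z(\eps)}\,d\eps\le CN^{-4/7}.
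\]
The martingale $M(\theta_0)$ can be of size $N^{-1/2}$, so we subtract one which does not depend on $\theta$:
\[
M^\circ=-\frac{\sqrt2}N\sum_i\int_0^{T^i}D_aL(X^i_t,\alpha^i_t,m_t)\cdot dW^i_t .
\]
On $\Omega_0$, the path associated with $\rho_{(l_*)}$ is within $Cr_N$ of $m_t$ for a.e.\ $t$. By \eqref{eq.A}, \eqref{eq.gap} and \eqref{eq.holder},
\[
[M(\theta_{l_*})-M^\circ]^2\le C(A_*+r_N).
\]
By \eqref{eq.split}, the first inequality of Lemma \ref{lem.incr} and \eqref{eq.Al},
\[
[M(\theta_{l_*})-M(\theta_0)]\le C\eps_0+C\sum_{l=1}^{l_*}\big(\eps_l+\sqrt{\eps_lA_*}\big)\le C\big(\eps_0+\sqrt{A_*}\big).
\]
Since $\eps_0^2=r_N$, there is a constant $C_2$ such that $[M(\theta_0)-M^\circ]^2\le C_2(A_*+r_N)$.

Apply (F4) with $\lambda=1/C_2$ and $z=z_0$ to $M^\circ-M(\theta')$, for every $\theta'\in\Theta_0$. All these inequalities hold on an event $\Omega_2$ with $\PP(\Omega_2)\ge1-1/N$. Since $z_0\le CN^{3/7}$, on $\Omega'=\Omega_0\cap\Omega_1\cap\Omega_2$ we obtain
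\[
M^\circ-M(\theta_0)\le\tfrac12(A_*+r_N)+C_2z_0/N\le\tfrac12A_*+Cr_N .
\]
Together with \eqref{eq.chain}, this gives $\max_f\cD(\mathbf m,f)\le\Xi+Cr_N-M^\circ$ on $\Omega'$. Finally, $\E M^\circ=0$, $\E|M^\circ|^2\le C/N$ and $\PP(\Omega')\ge1-C/N$. Hence $|\E[M^\circ1_{\Omega'}]|\le C/N$. Since $\cD$ is bounded, taking expectations completes the proof.
\end{proof}

\section{Optimality, and the problem without stopping}\label{sec.sharp}

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
Here the constants may depend on $T>0$.

For $d\ge2$ take $L=|a|^2/2$, $\Psi=1$ and $G=\bd(\cdot,\Leb)$. Testing with $\frac12\min\{\operatorname{dist}(\cdot,\operatorname{supp}m),c'N^{-1/d}\}$, for small $c'$, shows that $G(m)\ge cN^{-1/d}$ whenever $m$ is supported on at most $N$ points. Thus $V\ge cN^{-1/d}$ for every $\bx$. Let $k=\lfloor N^{1/d}\rfloor$ and $x^i=\frac iN(1,k,\dots,k^{d-1})$. If $0<|\xi|_\infty<k$, then $\xi\cdot(1,k,\dots,k^{d-1})$ is non-zero and smaller than $N$ in modulus, so the Fourier coefficient of $m_{\bx}$ at $\xi$ vanishes. Hence $U\le\bd(P_Tm_{\bx},\Leb)\le Ce^{-ck^2}$, which proves the claim.

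For $d=1$ take $L=|a|^2/2+\bd(m,\Leb)$, $\Psi=3T$, $G=0$ and $x^i=i/N$. The heat flow shows that $U\le T/N$. Consider a control in \eqref{eq.V} with cost $\mathcal J$, and let removed particles continue with zero drift. Put
\[
\hat m_t=\frac1N\sum_i\delta_{X^i_t},\qquad e_t=\bd(\hat m_t,\Leb),\qquad a_t=\frac1N\sum_i|\alpha^i_t| .
\]
If a fraction $\kappa$ of the particles is eventually removed, then $m_t(\T)\bd(m_t,\Leb)\ge e_t-3\kappa$ for all $t$. The choice of $\Psi$ therefore gives $\mathcal J\ge\E\int_0^T(a_t^2/2+e_t)dt$.

Fix $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\int\zeta=0$ and $\int(\zeta')^2=1$. Let $k=N^{1/7}$, $\zeta_k(x)=k\zeta(kx)$ and $g_t=k^3\zeta_k*\hat m_t$. By It\^o's formula, the $[0,2]$-valued process $\int_\T(1-\cos g_t)dx$ has drift
\[
k^3\int_\T\sin g_t\,\Big(\zeta_k''*\hat m_t-\frac1N\sum_i\alpha^i_t\zeta_k'(x-X^i_t)\Big)dx+\frac1k\int_\T\cos g_t\ \big((\zeta_k')^2*\hat m_t\big)\,dx .
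\]
For smooth $\psi$, duality gives $\|\psi*\hat m_t-\int\psi\|_{L^1}\le(\|\psi\|_{L^1}+\|\psi'\|_{L^1})e_t$. Hence
\[
\|g_t\|_{L^1}\le Ck^4e_t,\qquad\|\zeta_k''*\hat m_t\|_{L^1}\le Ck^3e_t,\qquad\|(\zeta_k')^2*\hat m_t-k^3\|_{L^1}\le Ck^4e_t .
\]
Since $\cos g\ge1-|g|$, the drift is at least $k^2-Ck^6e_t-Ck^4a_t$. Integrating, we get $Tk^2-2\le C(k^6\mathcal J+k^4\sqrt{\mathcal J})$. For large $N$ this forces $\mathcal J\ge ck^{-4}=cN^{-4/7}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $V_0\ge V$ and $U_0\ge U$ be the values without removal, and take $\Psi$ constant. The bound $R$ of Lemma \ref{lem.trunc} does not depend on this constant. For a control with $|\alpha^i|\le R$, cancelling all removals changes the running and terminal costs by at most $C'$ times the expected fraction removed, with $C'$ independent of $\Psi$. This holds both in \eqref{eq.V} and for $J^\infty$.

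Take $\Psi=C'$. Then $V_0=V$ by Lemma \ref{lem.trunc}. Also $U_0\le U+1/N$, by Lemma \ref{lem.indep} and the construction in Lemma \ref{lem.adm}, which gives $\mu=0$ when nothing is removed. Now apply Theorem \ref{thm.main}.
\end{proof}

The corollary contains the setting of \cite{Mu}. The Hamiltonians there have Lagrangians satisfying \eqref{A}, and a Wasserstein-Lipschitz function on probability measures extends to a $\bd$-Lipschitz function on $\sub$.

\appendix
\section{Covering estimates}

We work on the standard schedule. The \emph{variation} of a sequence $(g_j)_{j\le n+1}$ in a normed space is $|g_1|+\sum_j|g_{j+1}-g_j|$.

\begin{lemma}\label{lem.bv}
In a normed space of dimension $D$, and for $0<\eta\le1$, the sequences with variation at most $C$ are covered by $\exp(C'\eta^{-1}(D+\log N))$ sets of diameter at most $4\eta$ in the supremum norm.
\end{lemma}

\begin{proof}
Fix a maximal $\eta$-separated set containing $0$. Follow $g$ by a sequence in this set which starts from $0$. It moves only when its distance to $g_j$ exceeds $2\eta$, and then it moves to within $\eta$ of $g_j$. There are at most $C/\eta$ moves, of total length at most $3C$. Round their lengths up to $a_1\eta,a_2\eta,\dots$ with integers $a_r$, so that $\sum_ra_r\le4C/\eta$. There are at most $(n+2)^{C/\eta}$ choices for the times of the moves and $2^{4C/\eta}$ choices for the $a_r$. By a volume bound, there are then at most $\prod_r(2a_r+1)^D\le e^{8CD/\eta}$ choices for the positions.
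\end{proof}

Let $\Pi_k$, $k=1,2,4,\dots$, be a smooth Littlewood--Paley decomposition. The range of $\Pi_k$ lies in the space $\mathcal T_k$ of trigonometric polynomials with frequencies $k/2\le|\xi|\le2k$, or $|\xi|\le2$ if $k=1$. Thus $\dim\mathcal T_k\le Ck^d$. We use the following standard bounds, which follow by periodization from \cite[Chapter 2]{BCD}. For a measure $\nu$, a Lipschitz function $\phi$, $g\in\mathcal T_k$, $r\in\{1,\infty\}$, $0\le l\le2$ and $t\le T$,
\begin{equation}\label{eq.LP}
\begin{gathered}
\|\Pi_k\nu\|_{L^1}\le C|\nu|(\T^d),\qquad\|\Pi_k\phi\|_\infty\le\frac Ck\|\phi\|_{1,\infty},\qquad\|g\|_*\le\frac Ck\|g\|_{L^1},\\
\|D^lP_tg\|_{L^r}\le Ck^le^{-ck^2t}\|g\|_{L^r}.
\end{gathered}
\end{equation}
All sums over $k$ below are dyadic.

\begin{proof}[Proof of Proposition \ref{prop.cover}]
\emph{Step 1: the terms $\mathsf B$, $\mathsf K$ and $w$.} By \eqref{eq.LP}, the curve $t\mapsto P_tg$ has length at most $C\|g\|_{L^r}$ in $L^r$ when $g\in\mathcal T_k$. Also $\|\Pi_k\mathsf B(t)\|_{L^1}\le C/k$. Since $\partial_t\mathsf B=\Delta\mathsf B-\operatorname{div}E$, it follows that $\|\partial_t\Pi_k\mathsf B\|_{L^1}\le Ck$. Hence each of the sequences
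\[
k^{-1}\Pi_k\mathsf B(t_j)\ \text{ in }L^1,\qquad\Pi_k\mathsf K^j\ \text{ in }L^1,\qquad k\Pi_kw_j\ \text{ in }L^\infty
\]
has variation at most $C$. For the last two, sum over the particles and over the $f_l$, respectively. In addition,
\[
\|\Pi_k\mathsf B(t)\|_*\le Ck^{-2},\qquad\int_0^T\|D\Pi_kw(t)\|_\infty dt\le Ck^{-2}.
\]

Suppose that two instances of these sequences differ by at most $C\eta_k$. The $k$-th block then contributes to the relevant distances as follows, up to a constant:
\begin{itemize}
\item $\eta_k/k$ for $\mathsf K^j$ in $\|\cdot\|_*$ and for $w_j$ in $L^\infty$;
\item $\min\{\eta_k,k^{-2}\}$ for $\mathsf B(t_j)$ in $\|\cdot\|_*$ and for $Dw$ in $L^1(0,T;L^\infty)$;
\item $\min\{\eta_k,\sqrt{\eta_k}/k\}$ for $Dw$ in $L^2(0,T;L^\infty)$, by interpolation.
\end{itemize}
Here we used that $w(t)=P_{t_j-t}w_j$ on $(t_{j-1},t_j)$. Let $\kappa=\eps^{-1/2}$ and choose
\[
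\eta_k=\begin{cases}\eps(k/\kappa)^{1/2}&k\le\kappa,\\ \eps(k/\kappa)^{3/2}&\kappa<k\le\kappa^2,\ d=1,\\ (k\eps)^{3/2}&\kappa<k\le\kappa^2,\ d\ge2,\\ 1&k>\kappa^2.\end{cases}
\]
The first two contributions sum to at most $C\eps$. So does the third when $d=1$, because $\sqrt{\eta_k}/k=\eps(\kappa/k)^{1/4}$ in the middle range. Blocks with $k>\kappa^2$ need no covering. By Lemma \ref{lem.bv}, the logarithm of the number of sets needed for the other blocks is at most
\[
C\sum_{k\le\kappa^2}\frac{k^d+\log N}{\eta_k}\le C\big(\eps^{-1-d/2}+\eps^{-d}+\eps^{-5/4}\log N\big).
\]
Since $\max\{1+d/2,d\}=p$, this proves (i). By \eqref{eq.mild} and \eqref{eq.osc}, it remains only to treat $Z$. We use repeatedly that $\|\sum_{k>k_0}\Pi_kZ^j\|_*\le C/k_0$, which follows from \eqref{eq.LP}.

\smallskip
\emph{Step 2: the term $Z$ for $d\ge2$.} Let $g\in\mathcal T_k$ with $\|g\|_\infty\le1$. By \eqref{eq.Z} and \eqref{eq.LP}, $\langle g,Z^j\rangle$ is the terminal value of a martingale with quadratic variation at most $C/N$. The unit ball of $\mathcal T_k$ has a $\frac12$-net with at most $5^{Ck^d}$ points. A union bound shows that, with probability at least $1-1/N$,
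\[
\|\Pi_kZ^j\|_*\le\frac Ck\Big(\frac{k^d+\log N}N\Big)^{1/2}\quad\text{for all }j\text{ and all }k\le N^{1/d}.
\]
Summing over these $k$ and adding the tail gives $\max_j\|Z^j\|_*\le Cr_N$. This proves (iii), and (ii) for $d\ge2$.

\smallskip
\emph{Step 3: the term $Z$ for $d=1$.} By \eqref{eq.Z}, the real and imaginary parts of $\widehat{Z^j}(\xi)-\widehat{Z^l}(\xi)$ come from martingales with quadratic variation at most $\frac CN\min\{1,\xi^2|t_j-t_l|\}$. Let $s_N=\sqrt{(\log N)/N}$. With probability at least $1-1/N$,
\[
|\widehat{Z^j}(\xi)-\widehat{Z^l}(\xi)|\le Cs_N\min\{1,|\xi|\,|t_j-t_l|^{1/2}\}\quad\text{for all }j,l\text{ and }|\xi|\le2N .
\]
On this event we estimate the blocks $k\le N$ in $H^{-1}$, and the others by the tail bound. Since $Z^1=0$, we first obtain $\max_j\|Z^j\|_*\le Cs_N$. So one set suffices to cover the possible values of $(Z^j)_j$ when $\eps\ge s_N$.

Next divide $[0,T]$ into windows of length $N^{-1/3}$. Replace $Z^j$ by $\sum_{k\le N^{1/6}}\Pi_kZ^l$, where $l$ is the first index with $t_l$ in the same window as $t_j$. The error is at most $Cs_NN^{-1/12}\le CN^{-4/7}$. The new sequence lies in a ball of radius $C$ in a fixed space of dimension at most $CN^{1/2}$. Hence $\exp(CN^{1/2}\log N)$ sets of diameter $C\eps$ suffice when $r_N\le\eps<s_N$. In this range $N^{1/2}\log N\le C\eps^{-3/2}$, which proves (ii).
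\end{proof}

\end{document}
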